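# Almost Tight Formulations for Capacitated Lot-Sizing with Soft Time Windows and Backlogging

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider capacitated lot-sizing in which each order has its own time window and its own unit cost in each period. This cost is required only to be nonnegative and unimodal in time, and orders may be split between periods. The model contains production time windows with Wagner-Whitin costs, delivery time windows with backlogging at client-specific rates, and multi-item lot-sizing with a joint set-up. It is strongly NP-hard.

For every fixed $\varepsilon>0$, and for capacities that are constant or lie within a fixed ratio of one another, we construct an extended formulation of polynomial size with integrality gap at most $1+\varepsilon$. The set-up costs are arbitrary nonnegative numbers, and the formulation depends on the objective only through the ranking of the set-up costs per unit of capacity. The rounding takes polynomial time and respects all capacities and windows, so it gives a polynomial time approximation scheme.

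**Keywords:** lot-sizing, time windows, backlogging, extended formulations, approximation schemes

## 1 Introduction

Wolsey [15] studied lot-sizing problems whose demand is a list of orders with time windows. A *production* window restricts when an order can be made. A *delivery* window, as in Lee et al. [9], restricts when it can be handed over. For constant capacities and Wagner-Whitin costs he obtained tight formulations of polynomial size. He left open the complexity of the uncapacitated production window problem with general costs, later settled by Hwang [7], and the formulation of delivery windows with backlogging.

In those models the windows depend on the client, but the cost rates do not. Here we let each order have its own unit cost, which falls until some preferred period and rises after it. We call this a *soft time window*. It allows each client to price earliness and lateness differently.

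This freedom changes the complexity of the problem. Levi, Lodi and Sviridenko [10] proved strong NP-hardness already for constant capacities and earliness costs alone, and gave a 2-approximation based on flow cover inequalities. Li [11] obtained a 10-approximation for arbitrary capacities, again without backlogging. To our knowledge these are the best published factors. Exact algorithms and approximation schemes are known when the costs of different orders are aligned: see Anily et al. [1] and Even et al. [6] for ranked storage costs, and Paul and Williamson [13] for Monge costs.

Unless P = NP, no tight formulation of the general problem can be constructed in polynomial time. In the spirit of Van Vyve and Wolsey [14], we therefore ask how close a small formulation can come. Let $R$ be the ratio of the largest to the smallest capacity. Our results are the following.

- i) For nonnegative set-up costs and nonnegative unimodal order costs, there is an extended formulation with integrality gap at most $1+\varepsilon$, whose size is polynomial for fixed $\varepsilon$ and $R$ (Theorem 4). In particular this covers constant capacity lot-sizing with delivery windows and backlogging.
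- ii) For fixed $R$ the problem has a polynomial time approximation scheme (Corollary 5). This replaces the factor 2 of [10] by $1+\varepsilon$, and does the same for the factor 10 of [11] when $R$ is bounded.
- iii) Both results rest on a convexity property. An average of production plans whose set-ups differ by a bounded amount can be replaced by one plan with integral set-ups, almost the same cost, and almost the same production in every interval (Propositions 8 and 9).

Several ingredients are borrowed. The formulation is disjunctive [3], and its use of a cost ranking follows the treatment of knapsack sets by Bienstock and McClosky [4]. Feasibility is reduced to conditions on intervals, as in [15] and [11]. Two solutions are compared by path decomposition, as in local search for facility location [8], and boundaries are placed by the shifting technique [2]. The step particular to soft windows is Proposition 7: a path can be broken at a period from which the resulting surplus moves anywhere along the path at no extra cost.

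Section 2 collects two elementary tools. Section 3 presents the model, the formulation and two consequences of unimodality. Section 4 proves the convexity property, and Section 5 uses it for rounding. Section 6 discusses limitations and open questions.

## 2 Useful Results

For $v\in\mathbb R^n$ and $I\subseteq[1,n]$, let $v(I)=\sum_{t\in I}v_t$. Besides $\|v\|_1=\sum_t|v_t|$, we use the norm
$$\|v\|=\max\{|v(I)| : I\subseteq[1,n] \text{ an interval}\}.$$

### 2.1 Transportation with Interval Windows

**Proposition 1** ([5], [15, Proposition 1]) *Let $a\in\mathbb R^n_+$ be supplies, and let each demand $d^j\ge0$ have an interval $W^j\subseteq[1,n]$ from which it may be served. All demands can be served without exceeding the supplies if and only if*
$$\sum_{j:\,W^j\subseteq I}d^j\le a(I)\quad\text{for every interval } I.$$

The cited version assumes equal totals. The one above follows by adding a dummy demand with window $[1,n]$.

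### 2.2 Random Signs

**Proposition 2** *For $v^1,\dots,v^m\in\mathbb R^n$ and independent uniform signs $\sigma_j\in\{-1,1\}$,*
$$\mathbb E\Big\|\sum_j\sigma_jv^j\Big\|\le4\Big(\sum_j\|v^j\|_1^2\Big)^{1/2}.$$

**Proof:** Fix $a_j=\|v^j\|_1$. The left side is convex in each $v^j$, so it suffices to take $v^j$ to be a vertex of the $\ell_1$-ball of radius $a_j$. Each $v^j$ then has a single nonzero coordinate. Number the vectors in the order of these coordinates. Every interval sum is now the difference of two partial sums of a martingale with increments $\pm a_j$. By Doob's $L^2$ inequality, the largest absolute partial sum has expectation at most $2(\sum_ja_j^2)^{1/2}$. $\square$

## 3 Soft Time Windows

### 3.1 MIP Formulations

Period $t\in[1,n]$ has capacity $C_t>0$ and set-up cost $q_t\ge0$. We choose the unit so that $1/R\le C_t\le1$ for all $t$. Order $k\in[1,K]$ has a quantity $D^k>0$, an interval $W^k$ of admissible periods, and unit costs $c^k_t\ge0$ for $t\in W^k$.

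**Definition 1** *The costs of order $k$ are* unimodal *if, for some* mode $m^k\in W^k$*, they are nonincreasing up to $m^k$ and nondecreasing from $m^k$ on.*

We assume this for every order and fix its mode. Thus
$$c^k_t\le\max\{c^k_a,c^k_b\}\quad\text{whenever } a,b\in W^k \text{ and } t \text{ lies between them.}\tag{1}$$

Let $z^k_t$ be the amount of order $k$ made in $t$, with $z^k_t=0$ outside $W^k$, and let $y_t$ be the set-up variable. The problem, denoted *LS-C-STW*, is
$$\min\ cz+qy\tag{2}$$
$$\sum_tz^k_t=D^k\ \text{ for all } k,\qquad z\ge0\tag{3}$$
$$\sum_kz^k_t\le C_ty_t\ \text{ for all } t\tag{4}$$
$$y\in\{0,1\}^n.\tag{5}$$

Let $Q$ be the polytope given by (3), (4) and $y\in[0,1]^n$. A *plan* for a set of orders is a solution of (3) for those orders. Its *load* is $x_t=\sum_kz^k_t$, and the *installed capacity* is $u_t=C_ty_t$. Bars, primes and superscripts carry over from $(z,y)$ to $(x,u)$.

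**Observation 1** *With nonnegative cost data, LS-C-STW contains the following problems.*

*i) Production windows $[b^k,e^k]$ with Wagner-Whitin costs. The cost of producing in $t$ and storing until $e^k$ is nonincreasing in $t$.*

*ii) Delivery windows $[b^k,e^k]$ with backlogging, a constant unit production cost, and order-dependent storage and backlog rates $h^k_i$ and $g^k_i$. Take $W^k=[1,n]$ and*
$$c^k_t=\sum_{t\le i<b^k}h^k_i+\sum_{e^k\le i<t}g^k_i.$$

*iii) The multi-item problem of [10, 11], in which $W^k=[1,m^k]$.*

To strengthen $Q$, rank the periods by nondecreasing $q_t/C_t$, breaking ties by index. An *initial set* of an interval $J$ consists of its first $j$ periods in this ranking, for some $j\ge0$. For $A\subseteq B\subseteq[1,n]$, define the linear function
$$d_{B,A}(y)=\sum_{t\in A}C_t(1-y_t)+\sum_{t\in B\setminus A}C_ty_t .$$
It measures how far $y$ is, within $B$, from setting up exactly in $A$.

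**Definition 2** *Let $G$ and $N$ be positive integers. A pair $(B,A)$ is a* pattern *if $B$ is the union of at most $G$ consecutive intervals and $A$ is the union of one initial set from each. Let $P(B,A)$ be the convex hull of the union of the polytopes*
$$Q\cap\{y_t=\tilde y_t\text{ for } t\in B\}\qquad\text{for }\tilde y\in\{0,1\}^B\text{ with } d_{B,A}(\tilde y)\le N\tag{6}$$
*and the single polytope*
$$Q\cap\{d_{B,A}(y)\ge N\}.\tag{7}$$
*Let $P_{G,N}$ be the intersection of $P(B,A)$ over all patterns.*

**Proposition 3** *$P_{G,N}$ contains every solution of (3)-(5). It has an explicit extended formulation with $O(K(n+1)^{RN+2G+2})$ variables and constraints.*

**Proof:** For each pattern, a solution of (3)-(5) lies in (6) or in (7). There are at most $(n+1)^{2G+1}$ patterns. A vector $\tilde y$ in (6) differs from the incidence vector of $A$ in at most $RN$ places, so there are at most $(n+1)^{RN}$ such vectors. Each polytope has a description of size $O(nK)$. Balas' formulation [3] of the convex hull of a union uses one scaled copy of each description. $\square$

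**Theorem 4** *For every $\varepsilon>0$ there are integers $G$ and $N$, depending only on $\varepsilon$, with the following property. For every instance of LS-C-STW and every $(\bar z,\bar y)\in P_{G,N}$, there is a solution of (3)-(5) with*
$$cz+qy\le(1+\varepsilon)(c\bar z+q\bar y).$$
*For fixed $\varepsilon$ and $R$, the formulation has polynomial size and this solution can be found in polynomial time.*

The proof is completed in Section 5. Applying the theorem to an optimal point of $P_{G,N}$ gives:

**Corollary 5** *For every fixed capacity ratio $R$, LS-C-STW has a polynomial time approximation scheme.*

**Observation 2** *Suppose that P $\ne$ NP and that capacities are constant.*

*i) There is no fully polynomial approximation scheme.*

*ii) There is no approximation scheme if an order's costs may have two valleys.*

**Proof:** With integer data the optimal value is an integer, so i) follows from strong NP-hardness [10]. For ii), take a graph and create one period per node, with set-up cost 1 and ample capacity. For each edge create a unit order that costs 0 at its two end nodes and 1 elsewhere. This is the vertex cover problem, which is APX-hard [12]. $\square$

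### 3.2 Two Consequences of Unimodality

The first result lets us combine plans that were computed separately.

**Proposition 6** *Suppose that each order $k$ has a finite nonempty list $\mathcal L^k$ of plans. Let $u\in\mathbb R_+^n$ satisfy*
$$\sum_{k:\,m^k\in I}\ \min_{\zeta\in\mathcal L^k}\zeta(I)\le u(I)\quad\text{for every interval } I.\tag{8}$$
*Then there is a plan for all the orders whose load is at most $u$ and whose cost is at most the total cost of the listed plans.*

**Proof:** Let $\mathcal L^k=\{\zeta^1,\dots,\zeta^r\}$. Split order $k$ into pieces indexed by $(t_1,\dots,t_r)$, of size $D^k\prod_j(\zeta^j_{t_j}/D^k)$. Give each piece of positive size the smallest window containing $m^k,t_1,\dots,t_r$. Throughout this window its unit cost is at most $\max_jc^k_{t_j}\le\sum_jc^k_{t_j}$. So any assignment of the pieces to their windows meets the cost bound.

If $m^k\notin I$, no piece of order $k$ has its window inside $I$. Otherwise such pieces have total size at most $\zeta^j(I)$, for each $j$. Proposition 1 and (8) now give an assignment. $\square$

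For the second result, let $z^0$ and $z^1$ be two plans for the same orders. Their difference is a flow between periods and orders that is balanced at each order. Take a standard conformal decomposition of this flow into paths and cycles.

A path has a volume $v>0$, periods $a_0,\dots,a_r$ and orders $k_1,\dots,k_r$. Its $i$th *step* transfers $v$ units of order $k_i$ from $a_{i-1}$ to $a_i$. To perform a step *to extent $\theta$* is to transfer $\theta v$ units. The decomposition has two properties that we use repeatedly.

- Starting from $z^0$, the steps can be performed to arbitrary extents in $[0,1]$, and the result is a plan.
- Paths start where $x^0_t>x^1_t$ and finish where $x^0_t<x^1_t$. Those with an end at $t$ have total volume $|x^0_t-x^1_t|$.

**Definition 3** *The* span *of a path is the smallest interval containing $a_0,\dots,a_r$. Let*
$$\gamma_0=0,\qquad \gamma_i=\gamma_{i-1}+c^{k_i}_{a_i}-c^{k_i}_{a_{i-1}},$$
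*and fix an index $j$ that maximizes $\gamma_j$. The period $a_j$ is the* pivot *of the path.*

**Proposition 7** *Perform the steps before the pivot to extent $\theta$, and the others to extent $\theta'$. The loads change by $-\theta v$ at $a_0$, by $\theta'v$ at $a_r$, and by a further* surplus $\xi=(\theta-\theta')v$ *at the pivot. If $\xi>0$, this surplus can be redistributed in any way over the span without increasing the cost. This can be done for all paths simultaneously.*

**Proof:** The load changes are immediate. If $\xi>0$, the operation consists of performing the whole path to extent $\theta'$, and sending $\xi$ further units from $a_0$ to the pivot at unit cost $\gamma_j$.

Any part of these $\xi$ units can instead be sent to a period $t$ of the span. Choose $i$ with $t$ between $a_{i-1}$ and $a_i$. Send that part along the first $i-1$ steps, and then transfer order $k_i$ from $a_{i-1}$ to $t$. We have $t\in W^{k_i}$, and by (1) the unit cost is at most $\max\{\gamma_{i-1},\gamma_i\}\le\gamma_j$.

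No step withdraws more than $\theta'v+\xi\le v$ units, so different paths do not interfere. $\square$

## 4 Averaging Local Solutions

In this section we fix an interval $B$ and consider only the orders with mode in $B$.

**Definition 4** *A* local solution *on $B$ consists of a plan $z$ for these orders and a vector $y\in\{0,1\}^B$ such that $x_t\le C_ty_t$ for $t\in B$. Loads outside $B$ are unrestricted. Its cost is $f=cz+\sum_{t\in B}q_ty_t$, and we set $u_t=0$ outside $B$.*

### 4.1 Two Solutions

**Proposition 8** *For every $\eta>0$ there is an $N_1(\eta)$ such that the following holds for all $N\ge N_1(\eta)$. Let $(z^0,y^0)$ and $(z^1,y^1)$ be local solutions with $\|u^0-u^1\|_1\le N$. Let $\hat f$, $\hat x$ and $\hat u$ be their average cost, load and installed capacity. Then there is a local solution $(z,y)$ with*
$$f\le(1+\eta)\hat f,\qquad\|x-\hat x\|\le\eta N,\qquad\|u-\hat u\|\le\eta N,$$
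*and with $y_t=y^0_t$ wherever $y^0_t=y^1_t$.*

**Proof:** We cut the horizon into segments and let each segment copy one of the two solutions at random. The paths between different segments are broken at their pivots.

Choose $\delta\le\min\{\eta/5,1/24\}$ with $1/\delta$ an integer, and decompose $z^1-z^0$ as in Section 3.2. Let $\Delta=\{t\in B:y^0_t\ne y^1_t\}$, so that $C(\Delta)\le N$. The paths with an end at $t\in\Delta$ have total volume at most $C_t$.

Give $t\in\Delta$ the *position* $C(\Delta\cap[1,t])$. Since $C_t\le1$, the periods with position in a real interval of length $\ell$ have total capacity at most $\ell+1$. Their capacity is at least $\ell-1$ if the interval is open on the left, closed on the right, and contained in $[0,C(\Delta)]$.

*Step 1: the random choices.* Draw $\nu$ uniformly from $\{6\cdot3^i:0\le i<\delta^{-4}\}$, and set
$$M=\delta^{2\nu}N,\qquad M'=\delta^{\nu-4}N.$$
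We take $N_1(\eta)$ large enough that $\delta M\ge16$ for every value of $\nu$. Note that $2M\le M'\le N$.

The *length* of a path with both ends in $\Delta$ is the distance between the positions of its ends. Such a path is *short* if its length is at most $\delta^2M$, *long* if its length exceeds $M'$, and *medium* otherwise. A period $t\in\Delta$ is *heavy* if the medium paths with an end at $t$ have total volume greater than $\delta^2C_t$.

The medium ranges $(\delta^{2\nu+2}N,\delta^{\nu-4}N]$ for different values of $\nu$ are disjoint. A given period is therefore heavy for fewer than $\delta^{-2}$ of these values, and so with probability at most $\delta^2$.

Next partition the real line into alternating *segments* of length $(1-\delta)M$ and *gaps* of length $\delta M$. Take them open on the left and closed on the right, with a uniformly random shift. A period of $\Delta$ belongs to the segment or gap containing its position. Each segment holds capacity at most $M$. All the gaps together hold at most
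$$(N/M+2)(\delta M+1)\le2\delta N.\tag{9}$$

Finally toss an independent fair coin with values in $\{0,1\}$ for each segment. Call $t\in\Delta$ *active* if it lies in a segment and is not heavy.

- For active $t$, let $\theta_t$ be the coin of its segment, and set $y_t=y_t^{\theta_t}$.
- For the other $t\in\Delta$, set $\theta_t=1/2$ and $y_t=1$.
- On $B\setminus\Delta$, set $y_t=y^0_t$.

Each period of $\Delta$ is set up with probability at most $1/2+\delta$.

*Step 2: a provisional plan.* Call a path *broken* if both its ends are in $\Delta$ and an entire gap lies between their positions. Every long path is broken, and no short path is.

Perform each broken path as in Proposition 7, with $\theta=\theta_{a_0}$ and $\theta'=\theta_{a_r}$. The active ends of an unbroken path all lie in one segment. Perform all its steps to the extent given by the coin of that segment, or to extent $1/2$ if it has no active end. Perform all cycles to extent $1/2$.

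Every step has expected extent $1/2$. Hence the cost $F\ge0$ of this plan together with $y$ satisfies
$$\mathbb E F\le(1+2\delta)\hat f.\tag{10}$$

Let $w$ be the load of this plan with all the surpluses, positive and negative, left out. Then $w_t\le C_ty_t$ for all $t\in B$:

- at an active period, $w_t=x^{\theta_t}_t$;
- at any other period, $w_t$ lies between $x^0_t$ and $x^1_t$, and $y_t=\max\{y^0_t,y^1_t\}$.

We claim that *under $w$, every gap contained in $[0,C(\Delta)]$ has spare capacity at least $\delta M/4$.* The gap holds capacity at least $\delta M-1$. A path with an end in the gap contributes half its volume to the load at that end, unless it is an unbroken path to an active period. An exceptional path of this kind contributes at most its whole volume. It leads to one of the two adjacent segments, so it is short or medium.

The short exceptional paths end within $\delta^2M$ of an end of the gap, and have total volume at most $2(\delta^2M+1)$. The medium ones have total volume at most $2\delta^2M$, because active periods are not heavy. The spare capacity is thus at least
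$$\tfrac12\big(\delta M-1-2(\delta^2M+1)-2\delta^2M\big)\ge\delta M/4 .$$

*Step 3: choosing an outcome.* Let $\xi_t$ be the total signed surplus of the long paths with pivot $t$. Consider three vectors: $\xi$, the difference $w-\hat x$, and the restriction of $u-\hat u$ to the active periods.

Given $\nu$ and the shift, each of them has the form $\sum_j\sigma_jv^j$. Here $\sigma_j$ is the sign determined by the coin of segment $j$, and $\|v^j\|_1$ is at most the capacity in that segment. By Proposition 2, each has expected norm at most $4\sqrt{MN}=4\delta^\nu N$.

Call an outcome *good* if all three norms are at most $\delta M'/24$ and the heavy periods have total capacity at most $\delta N$. By Markov's inequality, an outcome fails to be good with probability at most $288\delta^3+\delta\le2\delta$. By (10), some good outcome has
$$F\le\frac{1+2\delta}{1-2\delta}\,\hat f\le(1+5\delta)\hat f.$$
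Fix this outcome.

*Step 4: placing the surpluses.* Regard each positive surplus as a demand whose window is the span of its path. As supplies, use the spare capacity under $w$ of the periods in gaps, and the room left at pivots by the negative surpluses of long paths. We check the condition of Proposition 1.

Let $I$ be an interval containing the span of some broken path, and let $\ell=C(\Delta\cap I)$. There are $g\ge1$ entire gaps between the first and last positions of $\Delta\cap I$, and
$$\ell\le(g+1)M+\delta M+1\le3gM.$$
By the claim in Step 2, the gaps therefore supply at least $\delta\ell/12$ within $I$. There are two kinds of demand.

- A medium path with positive surplus has an active end. Such paths with span in $I$ demand at most $\delta^2\ell\le\delta\ell/24$.
- If some long path has its span in $I$, then $\ell>M'$. Every such path has its pivot in $I$. So their total demand, less the room at pivots in $I$, is at most $\xi(I)\le\delta M'/24\le\delta\ell/24$.

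The condition holds, and all the surpluses can be placed. By Proposition 7, this gives a plan $z$ for which $(z,y)$ costs at most $F$. Its load satisfies $x_t\le w_t$, except at periods in gaps, where $x_t\le C_t$. So $(z,y)$ is a local solution.

*Step 5: the distances.* By (9), the positive entries of $x-w$ sum to at most $2\delta N$. As $x$ and $\hat x$ have the same total, the negative entries sum in absolute value to at most $2\delta N+\|w-\hat x\|\le3\delta N$. Hence $\|x-\hat x\|\le4\delta N$.

The inactive periods of $\Delta$ have capacity at most $3\delta N$, and each contributes half its capacity to $u-\hat u$. Hence $\|u-\hat u\|\le3\delta N$. $\square$

### 4.2 Many Solutions

**Proposition 9** *For every $\eta\in(0,1]$ there are $T(\eta)$ and $N_2(\eta)$ such that the following holds for all $N\ge N_2(\eta)$ and $A\subseteq B$. Let $f'$, $x'$ and $u'$ be the cost, load and installed capacity of a convex combination of local solutions, each satisfying $d_{B,A}(y)\le N$. Then there is a local solution with $d_{B,A}(y)\le TN$ and*
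$$f\le(1+\eta)f',\qquad\|x-x'\|\le\eta N,\qquad\|u-u'\|\le\eta N.$$

**Proof:** Let the local solutions be $(z^i,y^i)$, with weights $\lambda_i>0$. We first bring their loads close together. Keep the $y^i$, the weights and $\sum_i\lambda_iz^i$ fixed, and choose the local solutions to minimize $\sum_i\lambda_i\|z^i\|_2^2$. This leaves $f'$, $x'$ and $u'$ unchanged.

Suppose that a path in the decomposition of $z^j-z^i$ has no end at a period where $y^i$ and $y^j$ differ. Let $\chi$ be its signed incidence vector. For small $\tau>0$, replace the two plans by $z^i+\tau\chi/\lambda_i$ and $z^j-\tau\chi/\lambda_j$. The loads at the ends of the path stay between $x^i$ and $x^j$, so we still have local solutions with the same weighted sum. The quadratic objective has derivative $2\chi\cdot(z^i-z^j)<0$ at $\tau=0$, a contradiction.

Thus every path has an end where the set-ups differ, and
$$\|x^i-x^j\|_1\le2\|u^i-u^j\|_1\le4N\quad\text{for all } i,j.\tag{11}$$

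Now draw $T=2^r$ independent samples according to $\lambda$, where $24/\sqrt T\le\eta^2/8$. Let $\tilde f$, $\tilde x$ and $\tilde u$ be the sample averages. By Jensen's inequality, $\mathbb E\|\tilde x-x'\|$ is at most the expected distance between $\tilde x$ and an independent copy of it. The differences between corresponding samples are independent and symmetric, so Proposition 2 applies to them. The same holds for $\tilde u$. Using (11),
$$\mathbb E\big(\|\tilde x-x'\|+\|\tilde u-u'\|\big)\le24N/\sqrt T .$$
This sum is therefore at most $\eta N/2$ with probability at least $1-\eta/4$. Some sample for which this happens has $\tilde f\le f'/(1-\eta/4)$.

Fix such a sample. The periods in which any of its members departs from $A$ have total capacity at most $TN$. Pair the members, and replace each pair by one solution using Proposition 8, with $TN$ in place of $N$ and accuracy $\eta'=\eta/(4rT)$. This creates no departure from $A$ in a new period, so it can be repeated. We may take $N_2(\eta)=N_1(\eta')$.

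After $r$ rounds one solution remains. Each round moves the average load and the average capacity by at most $\eta'TN$, and multiplies the average cost by at most $1+\eta'$. The result follows because $r\eta'TN=\eta N/4$ and $(1+\eta')^r/(1-\eta/4)\le1+\eta$. $\square$

## 5 Rounding the Extended Formulation

We now prove Theorem 4. It suffices to obtain the factor $1+13\varepsilon$ when $1/\varepsilon$ is an integer of at least 8. Set
$$H=\frac8\varepsilon,\qquad G=\frac{2H}\varepsilon,\qquad\eta=\frac{\varepsilon^2}{12G},\qquad L=\frac E\varepsilon,\qquad N=\frac{3GL}\varepsilon,$$
where the integer $E\ge3$ is large enough that $N\ge N_2(\eta)$. Then $\eta N=E/4$.

Let $(\bar z,\bar y)\in P_{G,N}$ have cost $\bar f$. For an interval $B$, let $\bar f(B)$ be the part of this cost due to the set-ups in $B$ and the orders with mode in $B$. We use the same notation for other points of $Q$.

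### 5.1 Dividing the Horizon

We first form intervals in each of which $E$ units of additional capacity are available and cheap.

For an interval $J$, let $A(J)$ be its smallest initial set with capacity at least $\bar u(J)+E$. If there is none, let $A(J)=J$. In either case $C(A(J))\le\bar u(J)+E+1$. Put $\alpha(J)=\bar u(J\setminus A(J))$.

Scan the horizon from left to right, and close the current interval as soon as $\alpha(J)\ge L$. The resulting intervals are the *cells*. A cell is *complete* if $\alpha(J)\ge L$. Only the last cell can be incomplete.

**Observation 3** *i) Every cell satisfies $\alpha(J)\le L+3$ and $d_{J,A(J)}(\bar y)\le3L$.*

*ii) For a complete cell, let $\tau_J=\max_{t\in A(J)}q_t/C_t$. Then*
$$C(A(J))\ge\bar u(J)+E\qquad\text{and}\qquad\tau_JE\le\varepsilon\sum_{t\in J}q_t\bar y_t .$$

**Proof:** Extend an interval $J$ by one period to $J'$. Either $\alpha(J')=0$, or $A(J')\cap J$ is an initial set of $J$ with capacity at least $\bar u(J)+E-1$. In the second case $C(A(J)\setminus A(J'))\le2$, so $\alpha(J')\le\alpha(J)+3$. This bounds $\alpha$ on cells. Also
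$$d_{J,A(J)}(\bar y)=C(A(J))-\bar u(J)+2\alpha(J)\le2L+E+7\le3L.$$

In a complete cell $A(J)\ne J$, which gives the first inequality of ii). The periods outside $A(J)$ carry at least $L$ units of $\bar u$, at a cost of at least $\tau_J$ per unit. This gives the second. $\square$

Consider the boundaries between cells $2Hi$ and $2Hi+1$, for $i=1,2,\dots$. The *patch* of such a boundary consists of the $H$ cells on each side of it, truncated at the end of the horizon. These patches are disjoint. So for some residue class of $i$ modulo $1/\varepsilon$, the corresponding patches $B$ satisfy
$$\sum_B\bar f(B)\le\varepsilon\bar f.\tag{12}$$
Keep only these boundaries and their patches. The boundaries divide the horizon into *blocks* of at most $G$ cells.

### 5.2 Choosing the Set-Ups

Let $B$ be a block or a patch, and let $A$ be the union of the sets $A(J)$ over its cells. Then $(B,A)$ is a pattern, so
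$$(\bar z,\bar y)=(1-p)(z',y')+p(z'',y''),\tag{13}$$
where $(z',y')$ is a convex combination of points from (6), and $p$ is the weight of a point $(z'',y'')$ from (7). The last term is absent if $p=0$. All these quantities depend on $B$.

By Observation 3, $pN\le d_{B,A}(\bar y)\le3GL$, and so $p\le\varepsilon$. Each point from (6) restricts to a local solution on $B$.

- For a **patch**, take the cheapest of these local solutions. It costs at most $\bar f(B)/(1-\varepsilon)$.
- For a **block**, apply Proposition 9 to them. This gives a local solution $(z^B,y^B)$ of cost at most $(1+\varepsilon)f'(B)$. Its load and its installed capacity are each within $E/4$, in the norm $\|\cdot\|$, of those of the restriction of $(z',y')$.

Now set $y_t=1$ whenever $t$ is set up in the solution of its block or of its patch. Then, in each complete cell $J$, set up further periods of $A(J)$ one at a time until
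$$u(J)\ge\bar u(J)+E.\tag{14}$$
This is possible by Observation 3.

**Observation 4** *If $S$ is a subinterval of a cell $J$ in block $B$, then*
$$\bar u(S)-u^B(S)\le p\,u''(J\setminus A(J))+7E\le2L.$$

**Proof:** By (13), $\bar u_t-u'_t=p(u''_t-u'_t)$. Outside $A(J)$ this is at most $pu''_t$. On $A(J)$ it is at most
$$p(C_t-u'_t)\le\frac p{1-p}(C_t-\bar u_t),$$
and these bounds sum to at most $2\varepsilon\cdot3L=6E$. Replacing $u'$ by $u^B$ adds at most $E/4$. Finally, $p\,u''(J\setminus A(J))\le\alpha(J)\le L+3$ and $7E+3\le L$. $\square$

It follows that the capacity added to reach (14) is at most $p\,u''(J\setminus A(J))+9E$. It costs at most $\tau_J$ per unit, whereas capacity in $J\setminus A(J)$ costs at least $\tau_J$ per unit. By Observation 3, the additional set-ups in $J$ cost at most
$$p\sum_{t\in J}q_ty''_t+9\varepsilon\sum_{t\in J}q_t\bar y_t.\tag{15}$$

### 5.3 Feasibility and Cost

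We apply Proposition 6. Split each order $k$ with mode in block $B$ into two orders of sizes $(1-p)D^k$ and $pD^k$, using the value $p$ of that block. Both parts list the block plan $z^B$, and also the patch plan if $m^k$ lies in a patch. The second part lists the plan $z''$ of the block as well. Each plan is scaled to the size of the part.

We check (8) for an interval $I$. If $I$ lies within a block or within a patch, the local solution of that block or patch shows that (8) holds.

Otherwise $I$ crosses a block boundary and extends beyond its patch. It then consists of $h\ge H$ complete cells and at most two further subintervals of cells. By (14) and Observation 4,
$$u(I)\ge\bar u(I)+hE-4L\ge\bar u(I)+hE/2.\tag{16}$$

To bound the left side of (8), use the block plan for the first part of each order and $z''$ for the second. By (13), the orders with mode in a given block then put at most $E/4$ more load on $I$ than they do under $\bar z$. Only blocks meeting $I$ contribute to (8), and there are at most $h+2$ of them. The left side of (8) is therefore at most
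$$\bar x(I)+(h+2)E/4\le\bar u(I)+hE/2.$$
Together with (16), this proves (8).

Proposition 6 now provides a plan that is feasible for $y$. Adding the costs of the listed plans and of all the set-ups, and using (12) and (15), we obtain
$$cz+qy\le\sum_{\text{blocks } B}\big[(1+\varepsilon)f'(B)+p\,f''(B)\big]+\frac{\varepsilon}{1-\varepsilon}\bar f+9\varepsilon\bar f.$$
For each block, $(1-p)f'(B)+p\,f''(B)=\bar f(B)$ and $p\le\varepsilon$. Hence
$$cz+qy\le\Big(\frac{1+2\varepsilon}{1-\varepsilon}+9\varepsilon\Big)\bar f\le(1+13\varepsilon)\bar f.$$

### 5.4 The Algorithm

The cells, blocks and patches are computed directly from $(\bar z,\bar y)$, and the decompositions (13) are obtained by linear programming.

Section 4 is needed only to show that a suitable block solution exists. To find one, enumerate the at most $(n+1)^{RTN}$ vectors $y\in\{0,1\}^B$ with $d_{B,A}(y)\le TN$, and keep those that meet the bound on installed capacity. For each of them, minimize the cost over the local solutions that meet the bound on the load. This is a linear program, since that bound consists of $O(n^2)$ inequalities. Take the cheapest result.

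Once $y$ is known, an optimal plan is found by solving a transportation problem. The whole procedure is deterministic, and it takes polynomial time for fixed $\varepsilon$ and $R$. This completes the proof of Theorem 4. $\square$

## 6 Concluding Remarks

Theorem 4 shows that, for bounded capacity ratio, linear programs of polynomial size come arbitrarily close to the optimum of this strongly NP-hard problem. It does not give a formulation for practical use, because our value of $N$ is doubly exponential in a polynomial of $1/\varepsilon$. It would be useful to know the true gap of $P_{G,N}$ for small $G$ and $N$, and whether the dependence on the ranking of the set-up costs can be removed.

For unbounded capacity ratio we obtain neither a polynomial size formulation nor an approximation scheme. The lower bound on the capacities is used only to count the set-up vectors in Proposition 3 and Section 5.4, so the obstacle is the enumeration of many very small set-ups.

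Finally, we have not obtained an exactly tight formulation for delivery windows with backlogging. For constant capacities and storage and backlog rates common to all clients, the existence of such a formulation of polynomial size remains open.
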